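\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm e}
\newcommand{\1}{\mathbf 1}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}

\title{Beating Set Cover in Probe Design via a Second Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Probe design asks for a cheap collection of evaluations that separates every
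pair among $M$ candidate models by a given margin. Das and Gupta reduce this
task to weighted set cover. To absorb sampling error, they compare a design of
margin $\eta_-$ with the best design of a larger margin $\eta_+$. We ask whether
the same slack makes the design easier to compute, and we show that it does as
soon as $\eta_+/\eta_-$ reaches $2$. Unless $\NP\subseteq\BPP$, the best
polynomial-time approximation factor is asymptotically $2\log M$ when the ratio
lies in $[1,2)$, and $\frac32\log M$ when it lies in $[2,3)$. For
$k=\lfloor\eta_+/\eta_-\rfloor$, the factor is $(1+\Theta(1/k))\log M$. For
every even $k$ we attain $(1+1/k+\eps)\log M$, which is optimal under the
Erd\H{o}s girth conjecture and $\NP\not\subseteq\mathsf{P/poly}$. Parity
matters: at $k=3$ the constant is at least $1.351>4/3$. The algorithm rounds a
Sherali--Adams relaxation, and its analysis rests on a Moore bound for
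fractional designs.
\end{abstract}

\section{Introduction}

Consider an evaluator who must buy probes that tell $M$ known language models
apart. Das and Gupta \cite{dasgupta} express the cheapest design with a
prescribed pairwise margin as a weighted set cover on the $\binom M2$ pairs.
Because the margins are estimated from samples, their guarantee involves two of
them. The returned design has margin $\eta_-$, and its cost is compared with the
optimum at margin $\eta_+$. The approximation factor is inherited from a generic
cover solver, so it is $2\log M+O(1)$ with the greedy rule \cite{chvatal}.

A generic solver ignores the fact that the scores of each probe satisfy the
triangle inequality. We determine how much this fact is worth. With one margin
it is worth nothing to leading order. With two margins, the best polynomial-time
factor is asymptotically $c^\star\log M$, where, unless $\NP\subseteq\BPP$,
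\[
\begin{array}{c|c}
k=\lfloor\eta_+/\eta_-\rfloor & \text{threshold}\\ \hline
1 & c^\star=2\\
2 & c^\star=3/2\\
3 & 1.351\le c^\star\le 3/2\\
k\ge2 & 1+\frac{2}{3k}\le c^\star\le 1+\frac{1}{2\lfloor k/2\rfloor}
\end{array}
\]

The closest earlier results concern test cover, in which each test partitions
the candidates. Berman, DasGupta and Kao \cite{bdk} obtain the factor
$1+\log M$ for binary tests by an entropy argument, and its leading term is
optimal \cite{bdk,debontridder}. Cui \cite{cui} improves the analysis of the
ordinary greedy rule by showing that few pairs are separated exactly once by an
optimal solution. Both arguments use the transitivity of being unseparated,
which fails at every finite margin ratio. We keep Cui's focus on pairs that are
separated once, and control them by counting walks instead.

\section{Probe design with two margins}
\label{sec:model}

\subsection{Modules and scores}

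We use the model of \cite[Section~3]{dasgupta}, with natural logarithms. A
module $u$ in a finite dictionary $\U$ has a cost $\kappa_u>0$ and a finite set
$\mathcal A_u$ of evaluations. Under evaluation $a$, the summarized response of
candidate $i\in[M]$ has law $Q_i^a$ on $[K]$. The score
\[
    d_{ij}(u):=\max_{a\in\mathcal A_u}\|Q_i^a-Q_j^a\|_1
\]
is a pseudometric on $[M]$ for each $u$. A design $S\subseteq\U$ has cost
$C(S):=\sum_{u\in S}\kappa_u$. It is $\eta$-separating if each pair $i\ne j$ has
$d_{ij}(u)\ge\eta$ for some $u\in S$. Write $S_\eta^\star$ for a cheapest such
design. Until Section~\ref{sec:calibration}, the laws and costs are given as
rational numbers.

\subsection{The approximation threshold}

Fix rational margins $0<\eta_-\le\eta_+\le2$, and put
$k:=\lfloor\eta_+/\eta_-\rfloor$.

\begin{definition}[Two-margin threshold]
A \emph{$c$-solver} is a randomized polynomial-time algorithm with the following
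property. If $M$ is sufficiently large and an $\eta_+$-separating design exists,
then with probability at least $2/3$ it returns an $\eta_-$-separating design
$S$ with
\[
    C(S)\le c\log M\cdot C(S^\star_{\eta_+}).
\]
Let $c^\star$ be the infimum of the $c$ for which a $c$-solver exists.
\end{definition}

Separation can be checked directly, so repetition makes the failure probability
as small as desired.

\section{Lower bounds from graph metrics}
\label{sec:lower}

\subsection{Graphs of large girth}

Deleting an edge from a graph of large girth moves its endpoints far apart. This
is the usual source of lower bounds for spanners \cite{althofer}. The Fr\'echet
embedding lets us use it with binary responses.

\begin{lemma}[Graph instances]
\label{lem:graph}
Given a graph $G$ on $[M]$ and edge sets $F_u\subseteq E(G)$, $u\in\U$, one can
construct in polynomial time modules with $K=2$ such that:
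\begin{enumerate}
\item every $\eta_-$-separating design $S$ has $\bigcup_{u\in S}F_u=E(G)$;
\item $S$ is $\eta_+$-separating if each pair of vertices is at distance greater
than $k$ in $G-F_u$ for some $u\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the metric
\[
    \rho_u(i,j):=\frac{\eta_+}{k+1}
    \min\{k+1,\operatorname{dist}_{G-F_u}(i,j)\}.
\]
Give module $u$ one evaluation for each $z\in[M]$, under which the response of
$i$ is Bernoulli with mean $\rho_u(i,z)/2$. Then
$d_{ij}(u)=\max_z|\rho_u(i,z)-\rho_u(j,z)|=\rho_u(i,j)$. Both claims follow,
since $\eta_+/(k+1)<\eta_-$.
\end{proof}

\begin{proposition}[Girth bound]
\label{prop:girth}
Suppose that for every $n$ one can construct, in time polynomial in $n$, a graph
with $n$ edges, $O(n^{1/(1+\gamma)})$ vertices and girth greater than $2k$. Then
$c^\star\ge1+\gamma$ unless $\NP\subseteq\BPP$. If such graphs merely exist, the
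same bound holds unless $\NP\subseteq\mathsf{P/poly}$.
\end{proposition}

\begin{proof}
For each $\eps>0$, it is NP-hard to approximate set cover on $n$ elements within
$(1-\eps)\log n$ \cite[Corollary~1.5]{dinursteurer}. Identify the elements with
the edges of the graph, and apply Lemma~\ref{lem:graph} to the given sets with
unit costs. Every $\eta_-$-separating design is a cover. Conversely, two vertices
are joined by at most one path of length at most $k$, and some member of a cover
deletes an edge of that path. Every cover is therefore $\eta_+$-separating.

A $c$-solver thus approximates set cover within $\frac{c}{1+\gamma}\log n+O(1)$.
For the last statement, supply the graphs as advice.
\end{proof}

\subsection{A stronger bound at ratio three}

When $k=3$, Proposition~\ref{prop:girth} gives at most $4/3$. We do better by
using parity to cut many paths of odd length at once. The reduction follows the
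general pattern of Feige's reduction to set cover \cite{feige}.

\begin{proposition}[Parity bound]
\label{prop:three}
If $k=3$, then $c^\star\ge1/(2-2^{1/3})>1.351$ unless $\NP\subseteq\BPP$.
\end{proposition}

\begin{proof}
A label cover instance is a distribution on constraints $(z,w,\pi)$, where $z$
and $w$ lie on opposite sides of a bipartite graph and $\pi$ is a partial map
between labels. A labeling satisfies the constraint if $\pi$ sends the label of
$w$ to the label of $z$. For instances of size $n$ with at most $n$ labels, it is
NP-hard to distinguish value $1$ from value at most $(\log n)^{-3}$
\cite[Corollary~1.4]{dinursteurer}.

\emph{Parameters.} Fix $\eps>0$ and put $\lambda:=2^{-2/3}$. For
$\omega\in(0,1)$ and integers $D\ge3$ and $t$, let
\[
    n_0:=\lfloor(1+\omega)Dt\rfloor,\qquad
    \ell:=\lfloor2\lambda t\rfloor,\qquad
    p:=\tfrac12\,\PP\bigl(\operatorname{Bin}(n_0,2/D)\le\ell\bigr).
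\]
By Stirling's formula, $-t^{-1}\log\PP(\operatorname{Bin}(n_0,2/D)=\ell)$ tends
to $2(1-\lambda+\lambda\log\lambda)$ as $t\to\infty$, then $D\to\infty$, then
$\omega\to0$. We can therefore fix $\omega$ and $D$ so that
$\log(1/p)\le2t(1-\lambda+\lambda\log\lambda+\eps)$ for large $t$. Take
$t:=\lceil(D/\eps)\log n\rceil$. Let $\Gamma$ be a bipartite graph with no
$4$-cycle, $2^{\ell+1}$ edges and $O(2^{2\ell/3})$ vertices, obtained from the
incidence graph of a projective plane.

\emph{Construction.} A random \emph{star} consists of a vertex $z$ drawn from its
marginal and $D$ constraints $(z,w_j,\pi_j)$ drawn independently given $z$. For
each of the at most $n^D$ possible stars, put $\lceil t^3/p\rceil$ disjoint copies
of $\Gamma$ in $G$. Since $2\lambda\log\lambda+\frac43\lambda\log2=0$, for large
$n$ we have
\begin{equation}
    \log M\le(2-2^{1/3}+4\eps)\,t.
    \label{eq:size}
\end{equation}
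Independently for each copy and each label $b$, choose a uniform coloring
$\chi_b:V(\Gamma)\to\{0,1\}$ and a uniform ordered pair $(j_0(b),j_1(b))$ of
distinct elements of $[D]$. The \emph{$b$-parity} of two vertices $v,v'$ in the
copy is $\chi_b(v)\oplus\chi_b(v')$.

There is a module $(w,a)$ for each $w$ and label $a$. Its cost is the marginal
probability of $w$. In each copy, the set $F_{(w,a)}$ contains the edges of
$b$-parity $\iota$ whenever $j=j_\iota(b)$ satisfies $w_j=w$ and $\pi_j(a)=b$.
Apply Lemma~\ref{lem:graph}.

\emph{Value one.} A satisfying labeling gives a design of cost $1$. Fix a copy,
and let $b$ be the label of the center of its star. For each $\iota$, one purchased
module deletes all edges of $b$-parity $\iota$. Two vertices on the same side of
the copy have at most one connecting path of length at most $3$, and some module
cuts it. For two vertices on opposite sides with $b$-parity $\iota$, every
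connecting path has odd length and so contains an edge of $b$-parity $\iota$. One
module cuts all these paths. Different copies are already disconnected, so the
design is $\eta_+$-separating.

\emph{Small value.} Let $C(S)\le t$, and put $S_w:=\{a:(w,a)\in S\}$. For a star,
write $L_j:=\pi_j(S_{w_j})$. By Markov's inequality, a random star has
$\sum_j|S_{w_j}|\le n_0$ with probability at least $\omega/2$.

Some such star has pairwise disjoint sets $L_j$. Otherwise, with probability at
least $\omega/D^2$, we would have $L_1\cap L_2\ne\varnothing$ and
$|S_{w_1}|,|S_{w_2}|\le2Dt$. Label each $w$ by a random element of $S_w$. Label
each $z$ by a random element of $\pi(S_w)$, for a random constraint $(z,w,\pi)$ at
$z$. The expected value would be at least $\omega/(4D^4t^2)>(\log n)^{-3}$.

Now fix any star and any disjoint label sets $L_1,\dots,L_D$ of total size at most
$n_0$. In a given copy, a label $b\in L_j$ deletes one parity class if
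$j\in\{j_0(b),j_1(b)\}$, and otherwise deletes nothing. These events are
independent and have probability $2/D$. Condition on the positions, and suppose
that $\ell'\le\ell$ of the events occur. Each edge then survives with probability
$2^{-\ell'}$, and these survival events are pairwise independent. The expected
number of survivors is at least $2$, so Chebyshev's inequality gives a survivor
with probability at least $1/2$.

Thus each copy has a survivor with probability at least $p$, and the star has none
with probability at most $\ee^{-t^3}$. There are $\ee^{O(t^2)}$ choices of the star
and the sets. With probability $1-o(1)$, therefore, no design of cost at most $t$
is $\eta_-$-separating. By \eqref{eq:size}, a $c$-solver with
$c(2-2^{1/3}+4\eps)\le1$ distinguishes the two cases.
\end{proof}

\section{Fractional designs}
\label{sec:fractional}

Throughout this section and the next, fix an integer $h\ge1$ with
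$\eta_+\ge2h\eta_-$, and fix $\eps\in(0,1/10)$. Implicit constants depend only on
$h$ and $\eps$. Set
\begin{equation}
    \zeta:=\tfrac12\eps^{4/\eps},\qquad
    q:=\lceil4/\zeta\rceil,\qquad
    \Lambda:=\lceil4q/\eps\rceil,\qquad
    \sigma:=2^{-\Lambda-2}\eps/q.
    \label{eq:constants}
\end{equation}
For a vector $x$ indexed by modules, write $x(T):=\sum_{u\in T}x_u$.

\subsection{A local relaxation}

For an unordered pair $e=\{i,j\}$ of distinct candidates, let
\[
    N(e):=\{u\in\U:d_{ij}(u)\ge\eta_-\}.
\]
We regard pairs as edges of the complete graph on $[M]$. A \emph{trace} for $e$ is
a nonempty set $Z_e\subseteq N(e)$ such that $|Z_e|\le\Lambda$ or $Z_e=N(e)$. For a
walk $P$, let $Z(P)$ be the union of the traces of its edges. An assignment of
traces to a set $F$ of pairs is \emph{valid} if
\begin{equation}
    Z(P)\cap Z(P')\ne\varnothing
    \label{eq:valid}
\end{equation}
whenever $P$ and $P'$ are walks in $F$, each of length at most $2h$, between the
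same two distinct candidates.

We use the following relaxation of Sherali--Adams type \cite{sheraliadams}. Its
level $r$ is a constant, fixed in \eqref{eq:tree-constants} below. There is a
variable $x_u\in[0,1]$ for each module. For each set $F$ of at most $r$ pairs,
there is a probability law $\mu_F$ on valid assignments, and these \emph{local
laws} are consistent under restriction. Minimize $\sum_u\kappa_ux_u$ subject to
\begin{equation}
    \EE\min\{|Z_e|,\Lambda+1\}\le x(N(e)),
    \qquad
    y_{e,u}:=\PP(Z_e=\{u\})\le x_u
    \label{eq:lp}
\end{equation}
for all $e$ and $u$. This is a linear program of polynomial size.

\begin{lemma}[Relaxation]
\label{lem:relaxation}
The optimal value is at most $C(S^\star_{\eta_+})$.
\end{lemma}

\begin{proof}
Let $S$ be $\eta_+$-separating and let $x$ be its indicator. Put
$Z_e:=S\cap N(e)$ if this set has at most $\Lambda$ elements, and $Z_e:=N(e)$
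otherwise. These deterministic traces satisfy \eqref{eq:lp}. For $i\ne j$, choose
$u\in S$ with $d_{ij}(u)\ge2h\eta_-$. By the triangle inequality, every walk of
length at most $2h$ from $i$ to $j$ has an edge $e$ with $u\in N(e)$, and hence
with $u\in Z_e$. This gives \eqref{eq:valid}.
\end{proof}

Fix a feasible solution from now on. Traces are nonempty, so \eqref{eq:lp} gives
\begin{equation}
    x(N(e))\ge2-y_e(\U)\ge1.
    \label{eq:mass}
\end{equation}

\subsection{Shared modules and split walks}

Call a pair $e$ \emph{slow} if $x(N(e))\le2$. Only slow pairs cause difficulty in
rounding, because sampling at a rate slightly above $\log M$ covers all the others.
The next definition describes slow pairs that rely on nearly the same modules.

\begin{definition}[Fitting and spread]
A pair $e$ \emph{fits} a set $T\subseteq\U$ if
\[
    x(T\setminus N(e))\le\zeta
    \qquad\text{and}\qquad
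    y_e(\U\setminus T)\le\eps.
\]
A nonempty set of slow pairs is \emph{$\nu$-spread} if no $T$ is fitted by more
than a fraction $\nu$ of its members.
\end{definition}

Every pair $e$ fits $N(e)$. For walks $P,P'$ of length at most $h$, define the
\emph{split probability}
\[
    s(P,P'):=\PP\bigl(Z(P)\subseteq R,\ Z(P')\cap R=\varnothing\bigr).
\]
Here $Z$ has the local law on the edges of the two walks, and $R$ is an independent
uniform subset of $\U$. Complementing $R$ shows that $s$ is symmetric.

\begin{lemma}[Spread sets contain split pairs]
\label{lem:spread}
Draw $e_1,\dots,e_q$ independently and uniformly from a $\nu$-spread set. With
probability at least $1-q\nu$, some $a\ne b$ satisfy $s(e_a,e_b)\ge\sigma$.
\end{lemma}

\begin{proof}
Put $T_a:=\bigcap_{b\ne a}N(e_b)$. Since $e_a$ is independent of $T_a$, with
probability at least $1-q\nu$ no $e_a$ fits its $T_a$. Assume this event. The sets
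$T_a\setminus N(e_a)$ are disjoint subsets of $N(e_1)\cup N(e_2)$, so one of them
has $x$-weight at most $4/q\le\zeta$. For that $a$ we must have
$y_{e_a}(\U\setminus T_a)>\eps$. Hence $y_{e_a}(\U\setminus N(e_b))>\eps/q$ for
some $b\ne a$.

By \eqref{eq:lp}, $\PP(|Z_{e_b}|>\Lambda)\le2/\Lambda\le\eps/(2q)$. With
probability at least $\eps/(2q)$, the traces of $e_a$ and $e_b$ are therefore
disjoint and have at most $\Lambda+1$ elements in total. The set $R$ then splits
them with probability at least $2^{-\Lambda-1}$.
\end{proof}

The next lemma uses the disjoint-events argument familiar from set-pair
inequalities \cite{tuza}.

\begin{lemma}[Few junctions]
\label{lem:junction}
Let $\tau>0$ and $r\ge2h(\lfloor1/\tau\rfloor+1)$. Fix candidates $v,v'$. At most
$1/\tau$ candidates $z$ admit walks $P$ from $z$ to $v$ and $P'$ from $z$ to $v'$,
each of length at most $h$, with $s(P,P')\ge\tau$.
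\end{lemma}

\begin{proof}
Otherwise take $\lfloor1/\tau\rfloor+1$ such candidates, and use the local law on
all their walks. Two of the split events occur together with positive probability,
say for $z\ne z'$. In that outcome, the walk from $z$ to $z'$ through $v$ has its
traces inside $R$, while the walk through $v'$ has its traces outside $R$. This
contradicts \eqref{eq:valid}.
\end{proof}

\subsection{A Moore bound}

The Moore bound states that a graph on $M$ vertices with girth greater than $4h$ has
minimum degree $O(M^{1/(2h)})$. We now prove that spread can replace girth. Put
$\theta_{h+1}:=1$ and $\theta_j:=\sigma\theta_{j+1}^3/(64q^2)$ for $j=h,\dots,1$.
Then set
\begin{equation}
\begin{aligned}
    g&:=\lceil2q/\theta_1\rceil, &
    \nu&:=\theta_1/(4qg^q),\\
    \tau&:=\theta_1g^{-2h}, &
    r&:=g^{h+1}+2h(\lfloor1/\tau\rfloor+1).
\end{aligned}
\label{eq:tree-constants}
\end{equation}

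\begin{theorem}[Moore bound for spread graphs]
\label{thm:moore}
There is a constant $c_0=c_0(h,\eps)\ge1$ with the following property. Let $H$ be a
bipartite graph of slow pairs, with sides $A,B\subseteq[M]$ and minimum degree
$D\ge1$.
\begin{enumerate}
\item If the edges at each vertex of $A$ form a $\nu$-spread set, then
$D\le c_0M^{1/h}$.
\item If this holds at each vertex of $A\cup B$, then $D\le c_0M^{1/(2h)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call side $A$ \emph{active} in the first case, and call both sides active in the
second. We define a class of walks that are nearly determined by their endpoints,
and then show that a random walk belongs to this class with constant probability.
Recursive classifications of walks play a similar role in \cite{cjl}.

\medskip\noindent\emph{Step 1: good walks.}
A walk in $H$ of length between $1$ and $2h$ is \emph{good} if it has no active
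interior vertex. It is also good if it can be cut at an active interior vertex into
good walks $P,P'$, each of length at most $h$, with $s(P,P')\ge\tau$. The reversal of
a good walk is good.

Fix the endpoints and the length, and suppose that $n$ interior positions are
active. Then
\begin{equation}
    \text{good walks take at most $(2h/\tau)^n$ sequences of values at these
    positions.}
    \label{eq:count}
\end{equation}
Indeed, there are at most $2h$ choices for the position of the cut.
Lemma~\ref{lem:junction} leaves at most $1/\tau$ choices for the vertex there, and
induction applies to the two parts.

\medskip\noindent\emph{Step 2: passing to a tree.}
The local laws need not come from one joint law on $H$, but they can be glued along a
tree. Let $\mathbb T$ be the infinite $g$-regular tree, with its two sides also named
$A$ and $B$. Let $\phi:\mathbb T\to H$ be the stationary tree-indexed random walk
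\cite{benjaminiperes}. That is, map one tree edge to a uniform edge of $H$, respecting
sides, and extend outward by independent uniform choices of neighbors. On a finite
subtree $V$, each side-preserving homomorphism has probability
\[
    |E(H)|^{-1}\prod_{w\in V}\deg_H(\phi(w))^{1-\deg_V(w)}.
\]
The law of $\phi$ is therefore preserved by all side-preserving automorphisms of
$\mathbb T$. The image of a path is a simple random walk. Given $\phi(w)$, the $g$
edges at $w$ have independent uniform images among the edges at $\phi(w)$. We call a
tree path good if its image is good, and define $s$ on tree paths through their
images.

A random set $\F$ of tree edges is \emph{invariant} if the joint law of $(\phi,\F)$ is
preserved by these automorphisms. They act transitively on edges, so the
\emph{density} $\PP(f\in\F)$ does not depend on $f$.

Condition on $\phi$. For a tree vertex $w$, let $E_w$ consist of the edges on paths of
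length at most $h$ from $w$. Since $|E_w|\le r$, the relaxation supplies a law $\mu_w$
for $(Z_{\phi(f)})_{f\in E_w}$. The laws at adjacent vertices $w,w'$ have a common
marginal $\mu_{ww'}$ on $E_w\cap E_{w'}$. For each $f$, the vertices $w$ with
$f\in E_w$ form a subtree. We can thus use the junction-tree construction
\cite{vorobev}: sample from $\mu_w$ at a root and move outward, each time sampling the
new coordinates conditionally on the overlap with the parent.

This gives traces $(Z_f)_{f\in E(\mathbb T)}$ with law $\mu_w$ on every $E_w$. For a
finite subtree $V$, their mass function on $\bigcup_{w\in V}E_w$ is
\[
    \prod_{w\in V}\mu_w\Big/\prod_{ww'\in E(V)}\mu_{ww'},
\]
read as zero when the numerator vanishes. This expression does not depend on the root,
so the construction commutes with the automorphisms.

Given an invariant $\F$, draw these traces conditionally independently of $\F$ given
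$\phi$, and draw an independent uniform $R\subseteq\U$. Then
\[
    \F_1:=\{f\in\F:Z_f\subseteq R\},
    \qquad
    \F_2:=\{f\in\F:Z_f\cap R=\varnothing\}
\]
are invariant. They are disjoint because traces are nonempty.

\medskip\noindent\emph{Step 3: joining two good paths.}
For $1\le j\le h$, let $(\mathrm G_j)$ be the following assertion. For every invariant
$\F$, every active tree vertex $o$, and every edge $f$ at $o$,
\[
    \PP\bigl(f\in\F,\ \text{no good path of length $j$ in $\F$ starts at $o$}\bigr)
    \le\theta_j.
\]

\emph{Claim.} Let $1\le a,b\le j\le h$, and assume $(\mathrm G_a)$ and
$(\mathrm G_b)$. Let $\F$ be invariant with density at least $\theta_{j+1}$, and let
$o$ be active. With probability at least $\theta_j$, the set $\F$ contains a good path
$(w_0,\dots,w_{a+b})$ with $w_a=o$.

To prove the claim, write $\theta:=\theta_{j+1}$, and let $n$ be the number of edges of
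$\F$ at $o$. Since $n\le g$ and $\EE n\ge\theta g$, we have $n\ge\theta g/2\ge q$ with
probability at least $\theta/2$. By Lemma~\ref{lem:spread}, outside an event of
probability at most $qg^q\nu\le\theta/4$, every set of $q$ edges at $o$ contains two
with split probability at least $\sigma$.

When both events hold, average over the $q$-subsets of the $n$ edges. The number of
ordered pairs among these edges with split probability at least $\sigma$ is at least
\[
    n(n-1)\Big/\binom q2\ge\frac{n^2}{q^2}\ge\frac{\theta^2g^2}{4q^2}.
\]
The expected number of pairs $(f,f')\in\F_1\times\F_2$ at $o$ is consequently at least
$\sigma\theta^3g^2/(16q^2)=4\theta_jg^2$. Some fixed edges $f,f'$ at $o$ therefore
satisfy
\[
    \PP(f\in\F_1,\ f'\in\F_2)\ge4\theta_j.
\]

Apply $(\mathrm G_a)$ to $\F_1$ and $(\mathrm G_b)$ to $\F_2$, noting that
$\theta_a,\theta_b\le\theta_j$. With probability at least $2\theta_j$, there are good
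paths $P\subseteq\F_1$ and $P'\subseteq\F_2$ from $o$, of lengths $a$ and $b$. They are
edge-disjoint, so their union is a path.

There are at most $g^{2h}$ pairs of paths from $o$ with these lengths, and all lie in
$E_o$. Given $\phi$, a particular pair is split by $(Z,R)$ with probability $s(P,P')$.
The probability that some pair with $s(P,P')<\tau$ is split is thus at most
$g^{2h}\tau\le\theta_j$. Outside this event, the union found above is good. This proves
the claim.

\medskip\noindent\emph{Step 4: induction on the length.}
Every single edge is good, so $(\mathrm G_1)$ holds. When only $A$ is active and
$h\ge2$, we also check $(\mathrm G_2)$ directly. Every path of length two from $o$ is
then good. A failure requires $f$ to be the only edge of $\F$ at its other endpoint.
These events, for the $g$ edges at that endpoint, are disjoint and equally likely. Each
has probability at most $1/g\le\theta_2$.

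Put $a:=2$ if only $A$ is active, and $a:=1$ otherwise. Let $a<j\le h$, and assume the
assertions for smaller lengths. Given $\F$ and $o$, let $\F'$ consist of the edges of
$\F$ whose endpoint on the side of $o$ starts no good path of length $j$ in $\F$. This
set is invariant, and its density is the probability in $(\mathrm G_j)$.

Suppose that this density exceeds $\theta_j$. A vertex at distance $a$ from $o$ is
active. Apply the claim to $\F'$ at that vertex, with lengths $a$ and $j-a$ and with
$j-1$ in place of $j$. With positive probability, $\F'$ contains a good path of length
$j$ that starts on the side of $o$. Its first edge contradicts the definition of $\F'$.
Hence $(\mathrm G_j)$ holds for all $j\le h$.

\medskip\noindent\emph{Step 5: counting.}
Apply the claim to the set of all tree edges, with $a=b=j=h$ and $o$ on side $A$. Some
fixed path of length $2h$ with midpoint $o$ is good with probability at least
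$\theta_hg^{-2h}$. Its image is a simple random walk $(v_0,\dots,v_{2h})$.

Let $p$ count the positions in $\{1,\dots,2h\}$ that are active or last. Then $p\ge h$
in the first case and $p=2h$ in the second. Given $v_0$, any specified values at these
positions have probability at most $D^{-p}$. By \eqref{eq:count}, at most
$M(2h/\tau)^{2h}$ specifications arise from good walks. Therefore
\[
    \theta_hg^{-2h}\le M(2h/\tau)^{2h}D^{-p},
\]
which proves both statements.
\end{proof}

\subsection{Anchoring the slow pairs}

An \emph{anchor} is a pair $(i,T)$ with $i\in[M]$ and $T\subseteq\U$. Given a family
$\mathcal K$ of anchors, a slow pair $e=\{i,j\}$ is \emph{anchored at $i$} if it fits
$T$ for some $(i,T)\in\mathcal K$.

\begin{proposition}[Few anchors suffice]
\label{prop:anchors}
There is a family of $O(M\log M)$ anchors for which $O(M^{1+1/h})$ slow pairs are
anchored at exactly one end, and $O(M^{1+1/(2h)})$ slow pairs are anchored at neither
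end.
\end{proposition}

\begin{proof}
Begin with no anchors. Let $n$ count the ordered pairs $(i,j)$ such that $\{i,j\}$ is
slow and not anchored at $i$. Some partition $[M]=A\cup B$ has at least $n/4$ of them in
$A\times B$. In the resulting bipartite graph, repeatedly delete vertices of degree less
than $n/(4M)$. Fewer than $n/4$ edges are lost, so a nonempty graph of minimum degree at
least $n/(4M)$ remains.

If $n>4c_0M^{1+1/h}$, the first part of Theorem~\ref{thm:moore} gives a vertex $i\in A$
whose remaining edges are not $\nu$-spread. More than $\nu n/(4M)$ of them fit a common
set $T$. Adding the anchor $(i,T)$ multiplies $n$ by at most $1-\nu/(4M)$. After
$O(M\log M)$ such steps we have $n\le4c_0M^{1+1/h}$.

Repeat the argument with $n$ counting the ordered slow pairs anchored at neither end. A
new anchor on either side now makes progress, so the second part of the theorem applies.
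Another $O(M\log M)$ steps give $n\le4c_0M^{1+1/(2h)}$.
\end{proof}

\section{Rounding a fractional design}
\label{sec:rounding}

The anchors enter only the analysis. To see their purpose, suppose that $e$ fits both $T$
and $T'$. Then $T\cap T'$ has weight at least about $y_e(\U)$, which is the amount by
which the bound \eqref{eq:mass} falls short of $2$. The following lemma recovers this
deficit by a change of measure.

For $t>0$, let $X_u$ be independent Poisson variables with means $tx_u$. Define
\[
    W_T:=\eps^{X(T)}\,\ee^{(1-\eps)t\,x(T)}.
\]
This variable has mean one and is nonincreasing in each $X_u$.

\begin{lemma}[Two-anchor estimate]
\label{lem:tilt}
Suppose that $e$ fits $T$ and $T'$. For every event $\mathcal E$ that is increasing in
$X$,
\[
    \PP\bigl(X(N(e))=0,\ \mathcal E\bigr)
    \le\ee^{-(2-5\eps)t}\,\EE[W_TW_{T'}\1_{\mathcal E}]+\ee^{-2t}.
\]
\end{lemma}

\begin{proof}
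Put $n_u:=\1_T(u)+\1_{T'}(u)$. Let $\PP_1$ be the product Poisson law with means
$tx_u\eps^{n_u}$. Comparing its density with $W_TW_{T'}$ gives
\begin{equation}
    \PP_1(\mathcal E)
    =\ee^{-(1-\eps)^2t\,x(T\cap T')}\,\EE[W_TW_{T'}\1_{\mathcal E}].
    \label{eq:tilt}
\end{equation}
Let $\PP_2$ use the means of $\PP_1$ on $N(e)$ and the original means elsewhere. Since
$\mathcal E$ is increasing, $\PP(\mathcal E\mid X(N(e))=0)\le\PP_2(\mathcal E)$.

The laws $\PP_1$ and $\PP_2$ differ only on $L:=(T\cup T')\setminus N(e)$, and
$x(L)\le2\zeta$. Their likelihood ratio satisfies
$\mathrm d\PP_2/\mathrm d\PP_1\le Y:=\eps^{-2X(L)}$. Markov's inequality for $Y^{2/\eps}$
and \eqref{eq:constants} give
\[
    \PP_2(Y>\ee^{\eps t})\le\ee^{-2t}\exp(2\zeta t\,\eps^{-4/\eps})=\ee^{-t}.
\]
Consequently,
\begin{equation}
    \PP\bigl(X(N(e))=0,\ \mathcal E\bigr)
    \le\ee^{-t\,x(N(e))}\bigl(\ee^{\eps t}\PP_1(\mathcal E)+\ee^{-t}\bigr).
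    \label{eq:planted}
\end{equation}
Finally, \eqref{eq:lp} and fitting give
$x(T\cap T')\ge y_e(T\cap T')\ge y_e(\U)-2\eps$. Together with \eqref{eq:mass} and
$y_e(\U)\le1$, this yields
\[
    x(N(e))+(1-\eps)^2x(T\cap T')\ge2-4\eps.
\]
Substitute \eqref{eq:tilt} into \eqref{eq:planted}, and use $x(N(e))\ge1$ for the last
term.
\end{proof}

\begin{theorem}[Two-margin solver]
\label{thm:solver}
If $\eta_+\ge2h\eta_-$, then a $c$-solver exists for every $c>1+1/(2h)$. The algorithm
applies to arbitrary pseudometric scores and arbitrary positive costs.
\end{theorem}

\begin{proof}
Solve the relaxation, and put
\[
    t:=\left\lceil\frac{2+1/h+\eps}{2-5\eps}\log M\right\rceil.
\]
Include each module in $S$ independently with probability $\min\{1,tx_u\}$. We may couple
$S$ with $X$ so that $S\supseteq\{u:X_u\ge1\}$. Say that $e$ is \emph{missed} if
$X(N(e))=0$. If no pair is missed, then $S$ is $\eta_-$-separating.

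Take $\mathcal K$ from Proposition~\ref{prop:anchors}. The probability of missing a pair
that is not slow is at most $M^2\ee^{-2t}=o(1)$. By \eqref{eq:mass}, the probability of
missing a slow pair anchored at neither end is $O(M^{1+1/(2h)}\ee^{-t})=o(1)$.

Let $\mathcal J_1$ be the set of slow pairs anchored at exactly one end, and put
\[
    \Phi:=\sum_{(i,T)\in\mathcal K}W_T,
    \qquad
    \Psi:=\sum_{e\in\mathcal J_1}W_{N(e)}.
\]
The event
\[
    \mathcal E:=\{\Phi\le M\log^2M,\ \Psi\le M^{1+1/h}\log M\}
\]
is increasing. It has probability $1-o(1)$ by Markov's inequality.

For a pair anchored at both ends, apply Lemma~\ref{lem:tilt} with one anchor from each
end. The two anchors determine the pair, so the resulting products $W_TW_{T'}$ sum to at
most $\Phi^2$. For $e\in\mathcal J_1$, apply the lemma with one of its anchors and
$T'=N(e)$. These products sum to at most $\Phi\Psi$. The probability that $\mathcal E$
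occurs and some anchored pair is missed is thus at most
\[
    \ee^{-(2-5\eps)t}\,\EE[(\Phi^2+\Phi\Psi)\1_{\mathcal E}]+M^2\ee^{-2t}
    \le2M^{-\eps}\log^4M+o(1)=o(1).
\]

So $S$ is $\eta_-$-separating with probability $1-o(1)$. By Lemma~\ref{lem:relaxation},
$\EE\,C(S)\le t\,C(S^\star_{\eta_+})$. Hence $C(S)\le(1+\eps)t\,C(S^\star_{\eta_+})$ with
probability at least $\eps/(1+\eps)$. Repeat the rounding $O(1/\eps)$ times and return the
cheapest separating outcome. Taking $\eps$ small proves the theorem.
\end{proof}

\section{The value of the second margin}

\subsection{Known response laws}

The Erd\H{o}s girth conjecture for $k$ \cite{erdos} asserts that for all large $M$ there
are graphs with $M$ vertices, girth greater than $2k$, and $\Omega(M^{1+1/k})$ edges.

\begin{theorem}[Approximation thresholds]
\label{thm:main}
Assume $\NP\not\subseteq\BPP$, and let $k=\lfloor\eta_+/\eta_-\rfloor$.
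\begin{enumerate}
\item If $k=1$, then $c^\star=2$. If $k=2$, then $c^\star=3/2$.
\item If $k=3$, then $1/(2-2^{1/3})\le c^\star\le3/2$.
\item For every $k\ge2$,
\[
    1+\frac{2}{3k}\le c^\star\le1+\frac{1}{2\lfloor k/2\rfloor}.
\]
\item If $k$ is even, the girth conjecture holds for $k$, and
$\NP\not\subseteq\mathsf{P/poly}$, then $c^\star=1+1/k$.
\end{enumerate}
The upper bounds are unconditional, and the lower bounds hold already for $K=2$.
\end{theorem}

\begin{proof}
The greedy rule has factor at most $1+\log\binom M2$ \cite{chvatal}, so $c^\star\le2$.
The other upper bounds follow from Theorem~\ref{thm:solver} with $h=\lfloor k/2\rfloor$.

For the lower bounds, use Proposition~\ref{prop:girth}. Complete graphs give $\gamma=1$
when $k=1$, and incidence graphs of projective planes give $\gamma=1/2$ when $k=2$. For
every $k\ge2$, Lazebnik, Ustimenko and Woldar \cite{luw} construct explicit graphs of
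girth greater than $2k$ with $\Omega(M^{1+2/(3k-2)})$ edges. The last two families exist
over every prime field. Choosing a suitable prime and deleting edges therefore gives any
required number of edges. The girth conjecture gives $\gamma=1/k$, and
Proposition~\ref{prop:three} gives the bound for $k=3$.
\end{proof}

\begin{remark}[Scope of the result]
The exact constant remains open for odd $k\ge3$. For even $k\ge4$, its identification
depends on the girth conjecture. The level of the relaxation is a very large constant, so
Theorem~\ref{thm:solver} locates the polynomial-time threshold but does not provide a
practical solver.
\end{remark}

\subsection{Estimated response laws}
\label{sec:calibration}

Let $A_0$ be the number of distinct evaluations, and let $\widehat d_{ij}(u)$ be the scores
computed from empirical laws. We use the following form of \cite[Lemma~4.1]{dasgupta}. For
$\xi,\beta\in(0,1)$, draw
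\begin{equation}
    n:=\left\lceil\frac4{\xi^2}
    \left(K\log2+\log\frac{M(M-1)A_0}{\beta}\right)\right\rceil
    \label{eq:samples}
\end{equation}
samples for each candidate and evaluation. Then, with probability at least $1-\beta$, all
scores satisfy $|\widehat d_{ij}(u)-d_{ij}(u)|\le\xi$.

\begin{theorem}[Calibrated design]
Suppose that $\eta_+>2h\eta_-$ and that an $\eta_+$-separating design exists. Fix
$c>1+1/(2h)$, let $M$ be sufficiently large, and take
$\xi:=(\eta_+-2h\eta_-)/(2h+1)$ in \eqref{eq:samples}. From $nMA_0$ calibration samples,
one can compute in polynomial time a design $\widehat S$ that, with probability at least
$1-2\beta$, is $\eta_-$-separating and satisfies
\[
    C(\widehat S)\le c\log M\cdot C(S^\star_{\eta_+}).
\]
\end{theorem}

\begin{proof}
The empirical scores are pseudometrics, and $\eta_+-\xi=2h(\eta_-+\xi)$. Apply
Theorem~\ref{thm:solver} to them with margins $\eta_-+\xi$ and $\eta_+-\xi$, repeating
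until the failure probability is at most $\beta$. When all score errors are at most $\xi$,
the design $S^\star_{\eta_+}$ has empirical margin at least $\eta_+-\xi$, which gives the
cost bound. On the same event, an empirical margin of $\eta_-+\xi$ implies a true margin of
$\eta_-$.
\end{proof}

\end{document}
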